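# Minimax Rates for Microfoundation Inference in Strategic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** To anticipate how strategic agents react to a predictive model, a learner must know what it costs them to change their attributes. Bracale et al. (2025) estimate a Bregman cost in $\mathbb R^d$ from unpaired *ex-ante* and *ex-post* samples. They obtain squared error $n^{-2/d}$ for a parametric cost, assuming that an optimal transport loss is strongly convex. We remove both assumptions for smooth models with a strongly concave benefit. For potentials with an $s$-Hölder gradient and an unknown ex-ante density, the minimax squared error is $n^{-2s/(2s+d-2)+o(1)}$. This is faster than $n^{-2/d}$ for all $s>1$ and $d\ge3$. The rate holds under every identifying design. We show that one high-stakes deployment is such a design and, for $s>2$, so are $(d+1)(d+2)/2$ deployments with arbitrary stakes. We also show that one strongly concave benefit need not identify the cost. For well-specified parametric costs we improve $n^{-2/d}$ to $n^{-1}$.

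## 1 Introduction

A lender publishes a scoring rule, and applicants adjust their records to score better. The rule then faces a population that it has itself changed. This is *performative prediction* (Perdomo et al., 2020), and strategic classification (Hardt et al., 2016) is its standard instance. The lender knows what applicants gain from a change, but not what the change costs them.

Bracale et al. (2025) model this cost as a Bregman divergence and learn it by aligning distributions observed before and after deployment. Their main theorem concerns a parametric family and one deployment. If the population and empirical Wasserstein losses are both strongly convex, it gives
$$\mathbb E|\widehat\gamma-\gamma^\star|^2\le Kn^{-2/d}.$$
They also use nonparametric estimators, for which they give no rate, and they leave several deployments and unequal sample sizes open. To our knowledge, their bound is still the best available for this problem.

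We make three contributions.

1. We determine the **nonparametric minimax rate**: up to constants in Hölder norms of small order, and up to $n^{o(1)}$ in $L^2$ (Theorem 4.2). No convexity of a loss is assumed.
2. We give two designs that identify the cost over a whole Hölder class (Theorem 4.1). A counterexample shows that strong concavity of a single benefit is not enough (Proposition 2.1).
3. For well-specified parametric costs we obtain the rate $n^{-1}$, assuming only quadratic growth of the population loss. This holds for any fixed number of deployments and unequal sample sizes (Theorem 4.3).

The difficulty is that the response map $T$ is not determined by optimal transport between the observed distributions. The error $g$ in the gradient of the potential solves an equation of the form $\operatorname{div}(A(g-g\circ T))=\nu$. Here the shifted term is neither of lower order nor small. We follow the equation along orbits of $T$, where it reduces to a product of orthogonal projections. The Hölder operator norm of this product grows polynomially, while $T$ contracts exponentially.

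### 1.1 Related works

Lin and Zrnic (2023) and Zhang et al. (2026) study plug-in methods based on parametric distribution maps. Vo et al. (2026) estimate a parametric cost when each agent is seen both before and after responding. Terpin et al. (2024) learn the energy in a proximal step whose cost is known. Del Barrio et al. (2019) analyze parametric Wasserstein alignment on the line. Botvinick-Greenhouse and Yang (2026) recover one map from its action on several generic densities, whereas we have a single ex-ante density.

Our exponent is the one found by Hütter and Rigollet (2021) for Brenier maps, and our lower bound adapts their construction. In their problem the image of the source under the unknown gradient is sampled. In ours it is never observed.

Several tools come from elsewhere:

- Lemma A.1 is the stability argument of Ambrosio reported in Gigli (2011).
- Manole et al. (2023) use elliptic linearization for transport maps.
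- Rossovskii and Tasevich (2015) study strongly elliptic equations with anisotropic contractions in Sobolev spaces.
- Iterating until a strong norm contracts, modulo a weak norm, follows Lasota and Yorke (1973).
- The use of orbits converging to the maximizer of the benefit comes from Bracale et al. (2025).
- Our parametric estimator is a kernel minimum distance estimator, as in Briol et al. (2019). What we add there is that growth of the Wasserstein loss implies the nondegeneracy that this estimator needs.

## 2 Microfoundations for strategic prediction

Agents have attributes $Z\sim P$ in $\mathbb R^d$. The learner deploys $m$ models with known benefits $B_1,\dots,B_m$, which we call the *design*. Under the $k$th model, an agent at $z$ moves to the maximizer $T_k(z)$ of $z'\mapsto B_k(z')-c_\varphi(z,z')$, where
$$c_\varphi(z,z')=\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z)$$
and $\varphi$ is an unknown strictly convex potential. The first-order condition is
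$$(\nabla\varphi-\nabla B_k)\circ T_k=\nabla\varphi. \tag{1}$$
Put $Q_k=(T_k)_\#P$, with $B_0=0$ and $Q_0=P$. We observe independent i.i.d. samples of sizes $n_k$ from $Q_0,\dots,Q_m$. Write $\widehat Q_k$ for the empirical measures and $n=\min_k n_k\ge2$.

### 2.1 A nonparametric class

Let $d\ge2$, let $s>1$ be a non-integer, and let $\Omega\ni0$ be bounded, open and convex. The class $\mathcal M$ consists of the pairs $(\varphi,p)$, where $p$ is the density of a distribution $P$ on $\Omega$, such that
$$\varphi(0)=0,\quad\nabla\varphi(0)=0,\quad L^{-1}I\preceq\nabla^2\varphi\preceq LI,\quad\|\nabla^2\varphi\|_{C^{s-1}(\mathbb R^d)}\le L,$$
$$p\ge L^{-1},\qquad\|p\|_{C^{s-1}(\Omega)}\le L.$$
The normalization at $0$ does not change the cost. The class is compact under locally uniform convergence.

Let $\mathcal C\subset\mathcal M$ be closed. A design is *admissible* for $\mathcal C$ if:

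- each $B_k$ is concave, with $\nabla^2B_k\in C^{s-1}(\mathbb R^d)$;
- $B_1$ is strongly concave and is maximized at $0$;
- $T_k(\overline\Omega)\subset\Omega$ for all $k\ge1$ and all members of $\mathcal C$.

For $k=1$ the last condition is automatic when $\Omega$ is a superlevel set of $B_1$, since an agent who moves strictly increases their benefit. We fix a convex open set $U\Subset\Omega$ containing all the sets $T_k(\overline\Omega)$, $k\ge1$. Such a set exists by compactness.

### 2.2 Why the design matters

**Proposition 2.1.** *Let $\Omega$ be the unit disc. There are a smooth positive density $p$ on $\overline\Omega$, a smooth strongly concave benefit maximized at $0$, and smooth strongly convex potentials $\varphi,\tilde\varphi$ with $\nabla^2\varphi(0)\ne\nabla^2\tilde\varphi(0)$, such that both response maps send $\overline\Omega$ into $\Omega$ and induce the same ex-post distribution.*

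The corollary in Section 4 of Bracale et al. (2025) concludes that one strictly concave benefit with a finite maximizer identifies the cost. Proposition 2.1 shows that this conclusion needs a further hypothesis. Their argument compares potentials with the same response map. In our example the two response maps differ by a transformation that preserves $P$.

## 3 Learning agents' response

### 3.1 Nonparametric costs

Let $(w_{jl})_{j\ge0}$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ of regularity greater than $s+1$, with the scaling functions included at level $0$. Choose $j_n$ so that $2^{j_nd}\asymp n/\log n$. Writing $Q_k^{\varphi,p}$ for the distributions generated by $(\varphi,p)$, define
$$(\widehat\varphi,\widehat p)\in\operatorname*{argmin}_{(\varphi,p)\in\mathcal C}\ \max_{0\le k\le m}\ \max_{j\le j_n,\,l}\Big|\int w_{jl}\,d(Q_k^{\varphi,p}-\widehat Q_k)\Big|. \tag{2}$$
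The criterion is continuous on a compact set, so a measurable minimizer exists.

### 3.2 Parametric costs

For a family $\{\psi_\gamma:\gamma\in\Gamma\}$ of candidates for $\nabla\varphi$, put $\mu_{\gamma,k}=(\psi_\gamma-\nabla B_k)_\#Q_k$. The population loss of Bracale et al. is
$$\mathscr L(\gamma)=\inf_\mu\sum_{k=0}^mW_2^2(\mu,\mu_{\gamma,k}).$$
We keep their alignment principle and change the metric. Let $\Phi$ be the Hilbert-valued feature map of the kernel $e^{-|x-y|^2}$, and let $\widehat\mu_{\gamma,k}=(\psi_\gamma-\nabla B_k)_\#\widehat Q_k$. Define
$$\widehat\gamma\in\operatorname*{argmin}_{\gamma\in\Gamma}\sum_{k=1}^m\Big\|\int\Phi\,d(\widehat\mu_{\gamma,k}-\widehat\mu_{\gamma,0})\Big\|^2. \tag{3}$$

## 4 Theoretical analysis

**Identifiability of the cost.** Call a vector field $g$ on $\Omega$ *undetected* at $(\varphi,p)\in\mathcal C$ in either of two cases:

(i) $g=\nabla\tilde\varphi-\nabla\varphi$, where $(\tilde\varphi,p)\in\mathcal C$ generates the same $Q_1,\dots,Q_m$;

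(ii) $g$ is a square-integrable, locally Hölder gradient field with $g(0)=0$, and
$$\int\nabla f^\top(\nabla^2\varphi)^{-1}(g-g\circ T_k)\,dP=0\qquad\text{for all }k\ge1,\ f\in C_c^\infty(\mathbb R^d). \tag{4}$$

Case (ii) is the linearization of case (i). An admissible design is *identifying* for $\mathcal C$ if every undetected field, at every member, vanishes on $\Omega$. This is a purely qualitative condition, and the learner can arrange for it to hold on all of $\mathcal M$.

**Theorem 4.1.** *Let $B$ be strongly concave and maximized at $0$, with $\nabla^2B\in C^{s-1}(\mathbb R^d)$.*

*(a) There is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, the single benefit $\lambda B$ is an identifying design for $\mathcal M$.*

*(b) Suppose that $s>2$ and that $B$ alone is admissible for $\mathcal M$. There is $\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, the $(d+1)(d+2)/2$ benefits*
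$$B,\qquad B+\varepsilon z_i,\qquad B+\varepsilon z_iz_j\quad(i\le j)$$
*form an identifying design for $\mathcal M$.*

*The thresholds depend only on $B,\Omega,s,L$.*

Neither design depends on the sample size. In (b) the curvature of $B$ may be arbitrarily small.

**Rate of convergence.** Put $a=\min(s-1,1/2)$. The next theorem is our main result.

**Theorem 4.2.** *Let the design be identifying for $\mathcal C$. For every $0<\eta<a/2$, the estimator (2) satisfies*
$$\sup_{\mathcal C}\ \mathbb E\Big[\|\nabla\widehat\varphi-\nabla\varphi\|^2_{L^2(\Omega)}+\|\nabla\widehat\varphi-\nabla\varphi\|_{C^\eta(U)}^2\Big]\le K_\eta\Big(\frac{\log n}{n}\Big)^{\frac{2(s-\eta)}{2s+d-2}}. \tag{5}$$
*Conversely, let $L$ be large enough in terms of $\Omega$, and let all $n_k=n$. For every design admissible for $\mathcal M$ there is $c>0$ such that, for all large $n$, every estimator $\widehat\psi$ satisfies*
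$$\sup_{\mathcal M}\mathbb E\|\widehat\psi-\nabla\varphi\|^2_{C^\eta(U)}\ge c\Big(\frac{\log n}{n}\Big)^{\frac{2(s-\eta)}{2s+d-2}},\qquad\sup_{\mathcal M}\mathbb E\|\widehat\psi-\nabla\varphi\|^2_{L^2(\Omega)}\ge c\,n^{-\frac{2s}{2s+d-2}}.$$

The estimator and the design do not depend on $\eta$. Under either design of Theorem 4.1, the minimax squared $L^2$ risk over $\mathcal M$ is therefore
$$n^{-\frac{2s}{2s+d-2}+o(1)}.$$
The exponent exceeds $2/d$ exactly when $(s-1)(d-2)>0$, and it tends to $1$ as $s\to\infty$.

For parametric costs, none of the assumptions of Section 2.1 is needed.

**Theorem 4.3.** *Let $\Gamma$ be a compact convex subset of a Euclidean space, and let the $Q_k$ be compactly supported. Suppose that $\psi_\gamma(z)$, $\partial_\gamma\psi_\gamma(z)$ and $\nabla B_k(z)$ are jointly continuous, and that (1) holds with $\nabla\varphi=\psi_{\gamma^\star}$ for some $\gamma^\star\in\Gamma$. If $\mathscr L(\gamma)\ge\kappa|\gamma-\gamma^\star|^2$ on $\Gamma$ for some $\kappa>0$, then the estimator (3) satisfies*
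$$\mathbb E|\widehat\gamma-\gamma^\star|^2\le K/n,$$
*with $K$ independent of the sample sizes. The same holds if $B_0$ is any other such benefit, so that only ex-post samples are available.*

Since $\mathscr L(\gamma^\star)=0$, the growth condition follows from the population strong convexity assumed by Bracale et al. Their assumptions of absolute continuity and of empirical strong convexity are not used. The order $1/n$ cannot be improved in general, because $\psi_\gamma(z)=z/\gamma$ and $B_1(z)=z_1$ give an ordinary location model.

**Impact of estimating the cost.** Let $B_\theta$ be any differentiable concave benefit, deployed or not, whose response map $T_\theta$ sends $\Omega$ into $U$. Let $\widehat T_\theta$ be the response map of $\widehat\varphi$, and put $g=\nabla\widehat\varphi-\nabla\varphi$. By (1) and strong convexity of $\widehat\varphi-B_\theta$,
$$|\widehat T_\theta-T_\theta|\le L\,|g-g\circ T_\theta|.$$
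Hence $\mathbb E\sup_\theta\|\widehat T_\theta-T_\theta\|^2_{L^2(P)}$ also obeys the bound (5). For a prediction loss that is uniformly Lipschitz in $z$, so does the squared error in the performative risk caused by using $\widehat T_\theta$ in place of $T_\theta$.

## 5 Summary and discussion

A fixed, finite set of deployments suffices to learn a smooth Bregman cost with the same exponent as a smooth Brenier map. A parametric cost can be learned at the parametric rate.

Our results assume a correctly specified model, and they concern the estimators (2) and (3), not the Wasserstein estimator. The constants come from compactness and are not explicit. We give no efficient algorithm for (2). Removing the factor $n^{o(1)}$ in $L^2$ remains open, as does the nonparametric theory for linear benefits.

## A Supplementary proofs

### A.1 Notation and standard facts

Write $H=\nabla^2\varphi$ and $A=pH^{-1}$. Let $[\cdot]_\eta$ be the Hölder seminorm on $\mathbb R^d$, let $\mathcal H^r$ be the $L^2$ Sobolev space (on $\mathbb R^d$ unless stated otherwise), and let $\mathbb B_r$ be the ball of radius $r$ about $0$. Fix a convex open $V$ with $U\Subset V\Subset\Omega$.

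For a fixed admissible design, the $T_k$ are diffeomorphisms of $\mathbb R^d$, and $DT_k$ and $D(T_k^{-1})$ are bounded in $C^{s-1}$. Constants are uniform over $\mathcal C$. In arguments by contradiction we omit the sequence index and pass to subsequences freely.

We use the following facts.

**(S) Interior Schauder estimate** (Giaquinta and Martinazzi, 2012, Ch. 5). Let $0<\eta<1$. Let $A'\in C^\eta(O)$ be uniformly elliptic on an open set $O$. If $g\in L^2(O)$ is a gradient and $\operatorname{div}(A'g)=\operatorname{div}W$, then for compact $K\subset O$,
$$\|g\|_{C^\eta(K)}\le C\big(\|g\|_{L^2(O)}+\|W\|_{C^\eta(O)}\big).$$
The constant depends on $d$, $\eta$, the ellipticity and norm of $A'$, and $\operatorname{dist}(K,\partial O)$.

**(P) Change of variables.** For an orientation-preserving $C^1$ diffeomorphism $T$, put $T^\sharp X=\det(DT)(DT)^{-1}X\circ T$. Then $\operatorname{div}T^\sharp X=(T^{-1})_\#\operatorname{div}X$ in the weak sense.

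**(F) Function spaces** (Stein, 1970; Triebel, 2006). For $|r|\le2$, the wavelet coefficients $f_{jl}$ of $f$ satisfy
$$\|f\|_{\mathcal H^r}^2\asymp\sum4^{jr}f_{jl}^2,\qquad\|f\|_{B^r_{\infty,\infty}}\asymp\sup2^{j(r+d/2)}|f_{jl}|.$$
The operator $1-\operatorname{div}\nabla$ is an isomorphism from $C^{1+\eta}$ onto $B^{\eta-1}_{\infty,\infty}$. There is an extension operator from $\Omega$ that is bounded on $W^{2,\infty}$ and on every $\mathcal H^r$ with $r\ge0$. Extension by zero is bounded on $\mathcal H^r$ for $0\le r<1/2$. We also use the usual interpolation inequalities.

### A.2 Comparing two costs

**Lemma A.1.** *An undetected field satisfies $\|g\|_{L^2(P)}\le L\|g\circ T_1\|_{L^2(P)}$.*

*Proof.* In case (ii), density lets us take $\nabla f=g$ in (4), and Cauchy–Schwarz gives the claim.

In case (i), let $Z\sim P$ and put
$$\tilde Y=\nabla\tilde\varphi(Z),\qquad Y=(\nabla\tilde\varphi-\nabla B_1)(T_1Z)=\nabla\varphi(Z)+g(T_1Z).$$
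These have the same law, by (1) for $\tilde\varphi$. The Fenchel–Young inequality for $\tilde\varphi$ then gives $\mathbb E\,Z^\top Y\le\mathbb E\,Z^\top\tilde Y$. So the gap $\varphi(Z)+\varphi^*(y)-Z^\top y$ has no larger mean at $y=\tilde Y$ than at $y=Y$. This gap lies between $\frac1{2L}|y-\nabla\varphi(Z)|^2$ and $\frac L2|y-\nabla\varphi(Z)|^2$, which proves the claim. ∎

For two members $(\varphi,p),(\tilde\varphi,\tilde p)$ and one benefit with response maps $T,\tilde T$, define
$$g=\nabla\tilde\varphi-\nabla\varphi,\qquad S=\tilde T^{-1}\circ T,\qquad u=S-\mathrm{id},$$
$$\nu=S_\#P-P=(\tilde T^{-1})_\#(Q-\tilde Q)+\tilde P-P. \tag{6}$$
By (1), $\nabla\tilde\varphi\circ S=\nabla\varphi+g\circ T$. Therefore
$$u=\bar H^{-1}(g\circ T-g),\qquad\bar H(z)=\int_0^1\nabla^2\tilde\varphi(z+tu(z))\,dt. \tag{7}$$

**Lemma A.2.** *Consider a sequence along which $u$ is bounded in $C^{1+a}(\Omega)$ and $g,u\to0$ in $L^2(\Omega)$. Then $g,u\to0$ in $C^1(\Omega)$. Eventually $V\subset S(\Omega)$, $\|\nu\|_{\mathcal H^{-1}}\le C\|u\|_{L^2(\Omega)}$, and*
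$$\nu=\operatorname{div}\big(A'(g-g\circ T)\big)\quad\text{in }V,$$
*where $A'$ is bounded in $C^a(V)$ and $\|A'-A\|_{L^\infty(V)}\to0$.*

*Proof.* Convergence in $C^1$ follows by interpolation. Since $\Omega$ is convex, the maps $S_t=\mathrm{id}+tu$, $0\le t\le1$, are eventually uniformly bi-Lipschitz on $\Omega$. Their images contain $V$, by the contraction mapping theorem. We have
$$\nu(f)=\int_0^1\!\!\int\nabla f(S_tx)^\top u(x)\,dP(x)\,dt,$$
which gives the $\mathcal H^{-1}$ bound.

If $y=S_tx\in V$, then $u(y)=\big(I+\int_0^tDu(S_\tau x)\,d\tau\big)u(x)$. For $f\in C_c^\infty(V)$, a change of variables therefore gives $\nu(f)=\int\nabla f^\top\Xi u\,dy$, where
$$\Xi(y)=\int_0^1\frac{p(x)}{\det DS_t(x)}\Big(I+\int_0^tDu(S_\tau x)\,d\tau\Big)^{-1}\Big|_{x=S_t^{-1}y}\,dt.$$
The matrix $\Xi$ is bounded in $C^a(V)$. Both $\Xi-pI$ and $\bar H-H$ tend to zero uniformly on $V$. Take $A'=\Xi\bar H^{-1}$ and use (7). ∎

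### A.3 An elliptic estimate along the response map

Let $\Pi(\xi)=\xi\xi^\top/|\xi|^2$. For a diagonal matrix $R$ with entries $r_i\in[\rho_0,1]$, where $\rho_0>0$, put
$$\Pi_N(\xi)=\Pi(\xi)\,\Pi(R^{-1}\xi)\cdots\Pi(R^{-(N-1)}\xi).$$
We write $\Pi_N(D)$ for the corresponding Fourier multiplier.

**Lemma A.3.** *For $0<\eta<1$ and $v\in L^2(\mathbb R^d;\mathbb R^d)$,*
$$[\Pi_N(D)v]_\eta\le C(d,\eta,\rho_0)\,N^{2d+1}[v]_\eta.$$

*Proof.* The symbol is homogeneous of degree zero. By the Littlewood–Paley description of $[\cdot]_\eta$, it suffices to show $\|\mathcal F^{-1}(\phi\Pi_N)\|_{L^1}\le CN^{2d+1}$ for a fixed smooth annular cutoff $\phi$.

For $j<N$ we have $r_i^j|R^{-j}\xi|\ge\max(|\xi_i|,\rho_0^N|\xi|)$. So on the annulus,
$$|\partial^\alpha[\Pi(R^{-j}\xi)]|\le C_\alpha\prod_i(|\xi_i|+\rho_0^N)^{-\alpha_i}.$$
Undifferentiated factors have operator norm one. By Leibniz's rule, $\partial^\alpha(\phi\Pi_N)$ obeys the same bound with an extra factor $N^{|\alpha|}$.

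Take a smooth dyadic partition of unity in each coordinate, stopped at scale $\rho_0^N$. This splits $\phi\Pi_N$ into $O(N^d)$ pieces. After each coordinate is rescaled, a piece is supported in a fixed cube and has $C^{d+1}$ norm $O(N^{d+1})$. Its inverse Fourier transform thus has $L^1$ norm $O(N^{d+1})$, and the rescaling does not change this norm. Summing over the pieces completes the proof. ∎

In the rest of this subsection, $T=T_1$.

**Lemma A.4.** *Let $0<\eta<a$ and $L'>0$. There are $\epsilon,C>0$ with the following property. Suppose that $\|A'\|_{C^a(V)}\le L'$, $\|A'-A\|_{L^\infty(V)}\le\epsilon$ and $t\in[0,1]$. If a gradient field $g\in C^\eta(V)$ satisfies*
$$\operatorname{div}\big(A'(g-t\,g\circ T)\big)=\operatorname{div}W\quad\text{in }V,$$
*then $\|g\|_{C^\eta(U)}\le C\big(\|g\|_{L^2(V)}+\|W\|_{C^\eta(V)}\big)$.*

*Proof.* **Step 1: coordinates at the maximizer.** We have $T(0)=0$ and $DT(0)=(H(0)-\nabla^2B_1(0))^{-1}H(0)$. A linear substitution $z=Mz'$ preserves the form of the equation. It replaces $g$ by $M^\top g\circ M$ and $A'$ by $M^{-1}(A'\circ M)M^{-\top}$.

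Take $M$ to be $H(0)^{-1/2}$ times a suitable orthogonal matrix, and divide the equation by $p(0)$. We may then assume that $A(0)=I$ and that $R=DT(0)$ is diagonal, with entries in a fixed interval $[\rho_0,\rho_1]\subset(0,1)$.

Fix $\rho\in(\rho_1,1)$. For small $r$, the map $T$ is $\rho$-Lipschitz on $\mathbb B_r\subset U$. Choose $\chi\in C_c^\infty(\mathbb B_r)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B_{\rho r}$. Put
$$\Lambda=[\chi g]_\eta,\qquad\Lambda_0=\|g\|_{L^\infty(\mathbb B_r)}+\|W\|_{C^\eta(V)},\qquad g_j=g\circ T^j.$$
Since $T^j\mathbb B_r\subset\mathbb B_{\rho r}$ for $j\ge1$,
$$[\chi g_j]_\eta\le\rho^{j\eta}\Lambda+C_r\Lambda_0. \tag{8}$$

**Step 2: iterating the equation.** Fix $N$. Call a field in $L^2(\mathbb R^d)$ *negligible* if its seminorm $[\cdot]_\eta$ is at most
$$C_N(r^a+\epsilon)\Lambda+C_{N,r}\Lambda_0,$$
with $C_N$ independent of $r$ and $\epsilon$.

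Write $g=\nabla h$ with $h(0)=0$, and set $v_j=R^{-j}\nabla(\chi\cdot h\circ T^j)$ for $j\le N$. On $\mathbb B_r$, the matrix $R^{-j}(DT^j)^\top$ equals $I+O_N(r^a)$ and has $C^a$ norm $O_N(1)$. By (8) and the product rule, $v_j-\chi g_j$ is negligible.

By (P), the field
$$Y_j=(\det R)^{-j}(T^j)^\sharp\big(A'(g-t\,g\circ T)-W\big)$$
is divergence-free on $\mathbb B_r$. Freezing its coefficients at $0$ in the same way shows that $R^j\chi Y_j-(v_j-tv_{j+1})$ is negligible for $j<N$.

The field $E_j=\Pi(D)(\chi Y_j)$ is the gradient of the Newtonian potential of $\operatorname{div}(\chi Y_j)=\nabla\chi^\top Y_j$. This function is supported in $\mathbb B_r$ and bounded by $C_{N,r}\Lambda_0$. Hence $E_j$ is negligible, and so is
$$e_j=v_j-tv_{j+1}-R^j(\chi Y_j-E_j).$$

Since $\chi Y_j-E_j$ is divergence-free on $\mathbb R^d$, the Fourier transforms satisfy
$$(R^{-j}\xi)^\top(\hat v_j-t\hat v_{j+1}-\hat e_j)=0.$$
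Moreover, $\hat v_j(\xi)$ is parallel to $R^{-j}\xi$. Thus $\hat v_j=\Pi(R^{-j}\xi)(t\hat v_{j+1}+\hat e_j)$, and iteration gives
$$v_0=t^N\Pi_N(D)v_N+\sum_{j<N}t^j\,\Pi_{j+1}(D)e_j.$$
Lemma A.3 and (8) yield
$$\Lambda\le\big(CN^{2d+1}\rho^{N\eta}+C_N(r^a+\epsilon)\big)\Lambda+C_{N,r}\Lambda_0.$$
Choose $N$ large, and then $r$ and $\epsilon$ small, so that the coefficient of $\Lambda$ is at most $1/2$. We obtain $\|g\|_{C^\eta(\mathbb B_{\rho r})}\le C\Lambda_0$.

**Step 3: propagation to $U$.** Let $b(z)=c_\varphi(z,0)\asymp|z|^2$. For $y=Tz$, equation (1) and strong concavity give
$$b(z)-b(y)=c_\varphi(z,y)-\nabla B_1(y)^\top y\ge c\,b(y).$$
So $T^j\to0$ on $\Omega$ at a uniform geometric rate.

Put $K_0=\overline U$, and let $K_{j+1}$ be the image under $T$ of the closed $\tau$-neighborhood of $K_j$. For a fixed large $j_0$ and a fixed small $\tau$, all these neighborhoods lie in $V$, and $K_{j_0}\subset\mathbb B_{\rho r}$. By (S),
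$$\|g\|_{C^\eta(K_j)}\le C\big(\|g\|_{L^2(V)}+\|W\|_{C^\eta(V)}+\|g\|_{C^\eta(K_{j+1})}\big).$$
Applying this $j_0$ times proves the lemma with an additional term $C\|g\|_{L^\infty(U)}$ on the right. This term is absorbed using $\|g\|_{L^\infty(U)}\le\tau'\|g\|_{C^\eta(U)}+C_{\tau'}\|g\|_{L^2(U)}$ with $\tau'$ small. ∎

The next lemma is what allows one design to serve every $\eta$.

**Lemma A.5.** *Every undetected field belongs to $C^{a/2}(V)$.*

*Proof.* Only case (ii) needs proof. Let $\mathcal P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto gradient fields, for the inner product $\int v^\top Av'$. Put $Kv=\mathcal P(v\circ T)|_U$. By (S), $K$ is bounded on $C^\eta(U)$ for $0<\eta\le a$. For $\eta<a$ it therefore preserves the closure $X_\eta$ of $C^a(U)$ in $C^\eta(U)$.

For $v\in X_\eta$ and $t\in[0,1]$, put $g'=t\mathcal P(v\circ T)$ and $w=v-tKv$. Then
$$\operatorname{div}\big(A(g'-t\,g'\circ T)\big)=\operatorname{div}(tA\,w\circ T).$$
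Since $v=g'+w$ on $U$, Lemma A.4 gives
$$\|v\|_{C^\eta(U)}\le C\big(\|(I-tK)v\|_{C^\eta(U)}+\|v\|_{L^\infty(U)}\big).$$
The embedding of $X_\eta$ in $L^\infty(U)$ is compact, so $I-tK$ has closed range and finite-dimensional kernel. The index is constant along a continuous path of such operators (Kato, 1976, §IV.5). Hence $I-K$ has index zero on each $X_\eta$.

For $\eta<a/2$, the space $X_{a/2}$ is dense in $X_\eta$. Restriction therefore maps the annihilator of the range in $X_\eta^*$ injectively into the annihilator of the range in $X_{a/2}^*$. As both indices vanish, the kernel of $I-K$ in $X_\eta$ has dimension at most that of the kernel in $X_{a/2}$. The first kernel contains the second, so they coincide.

A field of type (ii) satisfies $g=\mathcal P(g\circ T)$, and $g|_U$ lies in $X_\eta$ for some $\eta<a/2$. Thus $g\in C^{a/2}(U)$, and (S) gives $g\in C^{a/2}(V)$. ∎

### A.4 Proof of Proposition 2.1

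Write $z=(x,y)$ and $J=\operatorname{diag}(1,-1)$. Take a smooth divergence-free field $w_0$, compactly supported in $\Omega$, with $w_0=Jz$ for $|z|\le1/2$. Cutting off the stream function $xy$ gives such a field.

Let $v_0$ solve $2\partial_{xy}v_0=\operatorname{curl}w_0$ with zero Cauchy data on the line $x=y$. Fix $\chi\in C_c^\infty(\mathbb R^2)$ equal to one near $\overline\Omega$, and $K>0$ such that $v_1=\chi v_0+K|z|^2/2$ is strongly convex. Put $r=1/(4\sqrt\kappa)$ and $\rho=1/(K+\kappa)$, with $\kappa\ge1$ so large that
$$\rho\nabla^2v_1\preceq I/3\ \text{ on }\mathbb R^2,\qquad\rho|\nabla v_1|<r/4\ \text{ on }\overline\Omega.$$

**A flow that preserves $P$.** Use polar coordinates $(t,\vartheta)$. Choose a smooth $\beta$ with $\beta'>0$ on $(0,1/2]$, equal to $\kappa t^2/2$ on $[0,r]$ and to $t^2/2$ on $[1/3,1/2]$. This is possible because $1/32<1/18$. Let $w=\nabla(\beta(t)\cos2\vartheta)$ for $t\le1/2$, and $w=w_0$ elsewhere. Then $w$ is smooth, $\operatorname{curl}w=\operatorname{curl}w_0$, and $w=\kappa Jz$ on $\mathbb B_r$.

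The linear equation $(tp\beta')'=4p\beta/t$ has a positive solution $p(t)$, which is constant on each of the two intervals where $\beta$ is quadratic. Extend it by a constant for $t\ge1/2$ and normalize it on $\Omega$. Then $\operatorname{div}(pw)=0$, so the time-$\varepsilon$ flow $S$ of $-\rho w$ preserves $P$. For small $\varepsilon$, we have $S=e^{-\varepsilon\rho\kappa J}z$ on $\Sigma=[-r/2,r/2]^2$.

**The potentials and the benefit.** Define a diagonal matrix $R_\varepsilon$ by
$$I+\varepsilon JR_\varepsilon=(I+\varepsilon J)e^{-\varepsilon\rho\kappa J}.$$
As $\varepsilon\to0$, $R_\varepsilon\to\rho KI$. Let $v$ solve
$$\operatorname{curl}(DS^\top J\nabla v)=\varepsilon^{-1}\operatorname{curl}S, \tag{9}$$
with the Cauchy data of $z^\top R_\varepsilon z/2$ on $x=y$.

The coefficients and data of this linear problem extend smoothly to $\varepsilon=0$. There the equation becomes the wave equation $2\partial_{xy}v=\rho\operatorname{curl}w_0$. The coefficients are constant outside $\Omega$. For small $\varepsilon$, the problem is therefore strictly hyperbolic with a noncharacteristic initial line. It has a global smooth solution, which converges to $\rho(v_0+K|z|^2/2)$ in $C^\infty_{\rm loc}$. On $\Sigma$, equation (9) reads $\partial_{xy}v=0$, so $v=z^\top R_\varepsilon z/2$ there.

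Since $\operatorname{curl}(DS^\top z)=-\operatorname{curl}S$, equation (9) says that $DS^\top(z+\varepsilon J\nabla v)$ is a gradient. Equivalently,
$$\nabla\phi\circ S=z+\varepsilon J\nabla v$$
for some $\phi$ with $\phi(0)=0$. We have $\phi\to|z|^2/2$ in $C^\infty_{\rm loc}$, and $\nabla\phi=(I+\varepsilon J)z$ on $S(\Sigma)$. Set
$$\varphi=\tfrac12|z|^2,\qquad\tilde\varphi=\chi\phi+(1-\chi)\varphi,\qquad\bar v=\chi v+(1-\chi)\rho K\varphi,\qquad B=\varphi-\bar v^*.$$
Here $\bar v\to\rho v_1$. For small $\varepsilon$, both $\tilde\varphi$ and $\bar v$ are strongly convex, $\nabla^2B\preceq-I$, and $\nabla B(0)=0$.

The response map of $\varphi$ is $T=\nabla\bar v$, and it sends $\overline\Omega$ into $\mathbb B_{r/3}\subset S(\Sigma)$. For $z\in\overline\Omega$, therefore,
$$(\nabla\tilde\varphi-\nabla B)(Tz)=z+\varepsilon J\,Tz=\nabla\tilde\varphi(Sz).$$
So $T=\tilde T\circ S$ on $\overline\Omega$, and $T_\#P=\tilde T_\#P$. Finally, $\nabla^2\tilde\varphi(0)=I+\varepsilon J\ne I$. ∎

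### A.5 Proof of Theorem 4.1

Put $\eta=a/2$.

**(a)** Take $U\Subset V\Subset\Omega$ to be balls about $0$. For the benefit $\lambda B$,
$$DT=\lambda^{-1}\big((\lambda^{-1}H-\nabla^2B)\circ T\big)^{-1}H.$$
Thus $\|DT\|_{C^a}\le C/\lambda$ for $\lambda\ge1$. Since $T(0)=0$, we have $T(\overline\Omega)\subset U$ for large $\lambda$, and the design is admissible.

Suppose that nonzero undetected fields $g$ exist along a sequence $\lambda\to\infty$. By Lemmas A.1 and A.5 and $g(0)=0$,
$$\|g\|_{L^2(\Omega)}+\|g\circ T\|_{C^\eta(\Omega)}\le C\lambda^{-\eta}\|g\|_{C^\eta(U)}<\infty. \tag{10}$$
We claim that $\operatorname{div}(A'(g-g\circ T))=0$ in $V$, with $A'$ elliptic and bounded in $C^a$ uniformly in $\lambda$. In case (ii), take $A'=A$. In case (i), (10) and (7) give $g,u\to0$ in $L^2(\Omega)$. Also $S=(\nabla\tilde\varphi)^{-1}\circ(\nabla\varphi+g\circ T)$ is bounded in $C^{1+a}(\Omega)$, so Lemma A.2 applies, with $\nu=0$.

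Now (S) and (10) give $\|g\|_{C^\eta(U)}\le C\lambda^{-\eta}\|g\|_{C^\eta(U)}$, with $C$ independent of $\lambda$. For large $\lambda$ this forces $g=0$ on $U$. Then $g=0$ on $\Omega$ by (10), a contradiction.

**(b)** Let $b$ range over the monomials $z_i$ and $z_iz_j$. We use the classical *carré du champ* identity: for symmetric $M$,
$$\nabla(Fz_i)^\top M\nabla z_j+\nabla(Fz_j)^\top M\nabla z_i-\nabla F^\top M\nabla(z_iz_j)=2FM_{ij}. \tag{11}$$
It shows that a symmetric matrix distribution $M$ vanishes if $\int\nabla F^\top M\nabla b=0$ for all $b$ and all test functions $F$.

For small $\varepsilon$ the design is admissible, with the same $U$ as for $B$ alone. Let $T_{\varepsilon b}$, $Q_{\varepsilon b}$ and $q_{\varepsilon b}$ denote the response map, ex-post distribution and density for $B+\varepsilon b$. Without a subscript they refer to $B$. Put
$$\Psi_{\varepsilon b}=\nabla(\varphi-B-\varepsilon b),\qquad G=(H-\nabla^2B)^{-1}.$$
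Differentiating (1) gives $\partial_\varepsilon T_{\varepsilon b}=\big((D\Psi_{\varepsilon b})^{-1}\nabla b\big)\circ T_{\varepsilon b}$.

Suppose that nonzero undetected fields $g$ exist along a sequence $\varepsilon\to0$. We may assume that they are all of the same type and that the members involved converge.

*Step 1: in case (i), $g\to0$.* For $F\in C_c^\infty(\mathbb R^d)$, the quotient $\varepsilon^{-1}\int F\,d(Q_{\varepsilon b}-Q)$ converges to $\int\nabla F^\top G\nabla b\,dQ$, evaluated at the limit member. The two limit members thus have the same $P$, the same $Q$, and the same values of these integrals. By (11), $G=\tilde G$ on $T(\Omega)$. This set is connected and contains $0$, so the gradients of the two limit potentials agree on it. By Lemma A.1 they agree on $\Omega$.

*Step 2: normalization.* In both cases, Lemmas A.2, A.4, A.5 and A.1 now give
$$\|g\|_{C^\eta(U)}\le C\|g\|_{L^2(\Omega)}\le C\|g\|_{L^\infty(T\Omega)}.$$
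So $g/\|g\|_{L^\infty(T\Omega)}$ converges uniformly on $U$ to a gradient field $g_\infty$. It satisfies $g_\infty(0)=0$, and its supremum norm on the limit set $T(\Omega)$ is one.

*Step 3: differentiation in $\varepsilon$.* Let $f$ be smooth and compactly supported in the limit set $\nabla\varphi(\Omega)$. Put $\iota=1$ in case (i) and $\iota=0$ in case (ii), and define
$$X_{\varepsilon b}=q_{\varepsilon b}\int_0^1\nabla f(\Psi_{\varepsilon b}+t\iota g)\,dt.$$
In case (i), (1) shows that $\int X_{\varepsilon b}^\top g=\int\big(f(\nabla\tilde\varphi)-f(\nabla\varphi)\big)\,dP$. In case (ii), (4) with the test function $f\circ\nabla\varphi$ shows that $\int X_{\varepsilon b}^\top g=\int\nabla f(\nabla\varphi)^\top g\,dP$. The same identities hold for $X_0$, so
$$\int\varepsilon^{-1}(X_{\varepsilon b}-X_0)^\top g=0. \tag{12}$$

We have $q_{\varepsilon b}=\mu(\Psi_{\varepsilon b})\det D\Psi_{\varepsilon b}$, where $\mu$ is the density of $(\nabla\varphi)_\#P$. Since $s>2$, these densities $\mu$ converge in $C^1$ near $\operatorname{supp}f$. Also $\iota g\to0$ uniformly on $\Omega$. Hence the difference quotient in (12) converges uniformly to
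$$\dot X=\partial_\varepsilon\big[q_{\varepsilon b}\nabla f(\Psi_{\varepsilon b})\big]_{\varepsilon=0},$$
and $\int\dot X^\top g_\infty=0$. Here and below, everything is evaluated at the limit member.

For a smooth field $v$, differentiate the identity
$$\int q_{\varepsilon b}\nabla f(\Psi_{\varepsilon b})^\top v=\int\nabla f(\nabla\varphi)^\top v(T_{\varepsilon b})\,dP.$$
With $F=f\circ\Psi_0$, this gives
$$\int\dot X^\top v=\int\nabla F^\top(qG\,Dv\,G)\nabla b.$$
The functions $q$, $G$ and $\nabla F$ are $C^1$. By mollification the identity therefore extends to $v=g_\infty$, with $Dg_\infty$ a symmetric distribution of order at most one.

Since $\Psi_0$ is a $C^2$ diffeomorphism, the functions $F$ are dense in $C_c^2(T\Omega)$. By (11), $qG\,Dg_\infty\,G=0$, and so $Dg_\infty=0$ on $T(\Omega)$. Then $g_\infty=g_\infty(0)=0$ there, which contradicts Step 2. ∎

### A.6 Proof of Theorem 4.2

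The upper bound rests on a deterministic stability estimate.

**Lemma A.6.** *Let the design be identifying for $\mathcal C$, and let $0<\eta<a/2$. For two members of $\mathcal C$, put*
$$E=\|g\|_{L^2(\Omega)}+\|g\|_{C^\eta(U)},\qquad\Delta=\max_{0\le k\le m}\sup_{j,l}\Big|\int w_{jl}\,d(Q_k-\tilde Q_k)\Big|.$$
*Then $E\le C\Delta^{(s-\eta)/(s-1+d/2)}$.*

*Proof.* Otherwise there is a sequence of pairs, and of numbers $\delta>0$, with
$$\Delta\le\delta^{s-1+d/2},\qquad e:=\delta^{s-\eta}=o(E).$$
Since $E$ is bounded, $\delta\to0$. We may assume that both members converge. Their limits generate the same distributions, so $g\to0$ on $\Omega$ because the design is identifying.

Define $u_k,\nu_k,\bar H_k$ as in (6)–(7) for the $k$th benefit. Then $\|u_k\|_{L^2(\Omega)}\le CE$, and Lemma A.2 applies.

*Step 1: the interior error.* Let $k=1$. By Lemma A.2 with a slightly larger $V$, the set $T\Omega\cap\tilde T\Omega$ contains a neighborhood of $\tilde TV$ of fixed width. On this neighborhood $q-\tilde q$ is bounded in $C^{s-1}$.

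Let $\sigma$ be the sum of those terms in the wavelet expansion of $q-\tilde q$ whose supports meet $\tilde TV$. Then $\sigma=q-\tilde q$ on $\tilde TV$. Its coefficients are at most $\Delta$. For $2^j>1/\delta$ they are also at most $C2^{-j(s-1+d/2)}$, by the vanishing moments. Since $\eta-1+d/2>0$, (F) gives $\|\sigma\|_{B^{\eta-1}_{\infty,\infty}}\le Ce$.

Thus $\sigma=f-\operatorname{div}\nabla f$ with $\|f\|_{C^{1+\eta}}\le Ce$. Integrating $f$ in one coordinate expresses $\sigma$ as the divergence of a field of $C^\eta$ norm at most $Ce$ on $\tilde TV$. The same construction applies to $\tilde p-p$ on $V$. By (6) and (P),
$$\nu_1=\operatorname{div}W\ \text{ in }V,\qquad\|W\|_{C^\eta(V)}\le Ce.$$
Lemmas A.2 and A.4 give
$$\|g\|_{C^\eta(U)}\le C(\|g\|_{L^2(\Omega)}+e),\qquad\text{and hence}\qquad E\le C\|g\|_{L^2(\Omega)}. \tag{13}$$
By enlarging $U$ and $V$, we also see that $g/E$ is bounded in $C^\eta$ on each compact subset of $\Omega$.

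*Step 2: bounds up to the boundary.* Only $O(2^{jd})$ wavelets of level $j$ meet $\Omega$. So the part of $Q_k-\tilde Q_k$ with $2^j\le1/\delta$ has $L^2$ norm at most $C\delta^{s-1}$, and $\mathcal H^{-1}$ norm at most
$$C\delta^s\sqrt{\log(1/\delta)}\le Ce. \tag{14}$$

Let $y=\|\tilde p-p\|_{L^2(\Omega)}$. The difference $\tilde p-p$ is bounded in $\mathcal H^{s-1-\eta}(\Omega)$, and $\eta<\min(1/2,\,s-1-\eta)$. Extension by zero and interpolation give
$$y\le C\delta^{s-1}+C\delta^\eta\|\tilde p-p\|_{\mathcal H^\eta(\Omega)}\le C\delta^{s-1}+C\delta^\eta y^{1-\eta/(s-1-\eta)}.$$
Hence $y\le C\delta^{s-1-\eta}$, and $\|\tilde P-P\|_{\mathcal H^{-1}}\le Ce+C\delta y\le Ce$.

Composition with $\tilde T_k^{\pm1}$ is bounded on $\mathcal H^1$ and on $\mathcal H^{1+\eta}$. Indeed, bi-Lipschitz maps preserve $\mathcal H^\eta$, and $C^a$ functions are multipliers of it. From (6) and Lemma A.2 we get $\|Q_k-\tilde Q_k\|_{\mathcal H^{-1}}\le CE$.

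Now split $Q_k-\tilde Q_k$ and $\tilde P-P$ in (6) at level $2^j=1/\delta$. Use (14) for the low levels and the $\mathcal H^{-1}$ bounds for the high levels. For every $F\in\mathcal H^{1+\eta}$, this gives
$$|\nu_k(F)|\le Ce\|F\|_{\mathcal H^1}+CE\delta^\eta\|F\|_{\mathcal H^{1+\eta}}. \tag{15}$$
On the other hand, Taylor's formula and (7) give
$$\nu_k(F)=\int\nabla F^\top\bar H_k^{-1}(g\circ T_k-g)\,dP+O(\|\nabla^2F\|_\infty E^2). \tag{16}$$

*Step 3: the error is visible on $U$.* Let $F$ be the extension from $\Omega$ of $\tilde\varphi-\varphi$ minus its mean. By Poincaré's inequality and (F),
$$\|F\|_{\mathcal H^1}\le CE,\qquad\|\nabla^2F\|_\infty\le C\|g\|_{C^1(\Omega)}\to0,\qquad\|F\|_{\mathcal H^{1+s-\eta}}\le C.$$
Interpolation gives
$$\delta^\eta\|F\|_{\mathcal H^{1+\eta}}\le CE\,(e/E)^{\eta/(s-\eta)}=o(E).$$
So $\nu_1(F)=o(E^2)$ by (15). Since $\nabla F=g$ on $\Omega$, (16) yields
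$$\|g\|^2_{L^2(\Omega)}\le C\|g\|_{L^2(\Omega)}\|g\|_{L^\infty(U)}+o(E^2).$$
Together with (13), this gives $\|g\|_{L^\infty(U)}\ge cE$.

*Step 4: the limit.* The fields $g/E$ converge weakly in $L^2(\Omega)$, and locally uniformly, to a locally Hölder gradient field $g_\infty$ with $g_\infty(0)=0$. By Step 3, $g_\infty\ne0$.

For a fixed $F\in C_c^\infty(\mathbb R^d)$, (15) gives $\nu_k(F)=o(E)$. Divide (16) by $E$ and pass to the limit. Both $\bar H_k$ and $g\circ T_k/E$ converge uniformly on $\Omega$, so $g_\infty$ satisfies (4) at the limit member. It is thus a nonzero undetected field, a contradiction. ∎

**Upper bound.** The densities of the $Q_k$ are uniformly bounded, and $|w_{jl}|\le C2^{jd/2}$. By Bernstein's inequality and a union bound over $O(n)$ wavelets, the criterion in (2), evaluated at the truth, has second moment at most $C\log n/n$. Its value at the minimizer is no larger.

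For $j>j_n$, the wavelet coefficients of any of these densities are at most $C2^{-jd/2}\le C\sqrt{\log n/n}$. So the truth and the estimate satisfy $\mathbb E\Delta^2\le C\log n/n$. The exponent in Lemma A.6 is at most one, and Jensen's inequality gives (5).

**Lower bounds.** Let $P$ be uniform on $\Omega$, and let $T_k^0$ be the response maps of the potential $|z|^2/2$. The open set $U\setminus\bigcup_{k\ge1}T_k^0(\overline\Omega)$ is nonempty. For small $\delta$ it contains $\asymp\delta^{-d}$ disjoint cubes $z_l+(0,\delta)^d$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$, and for binary vectors $\omega$ set
$$\varphi_\omega(z)=\tfrac12|z|^2+c_0\delta^{s+1}\sum_l\omega_l\,\zeta\big((z-z_l)/\delta\big).$$
For small $c_0$ these define members of $\mathcal M$.

Each $\nabla\varphi_\omega$ maps every cube onto itself and is the identity elsewhere. By (1), its response maps on $\Omega$ are $T_k^0\circ\nabla\varphi_\omega$ for $k\ge1$. Changing one $\omega_l$ changes the density of $(\nabla\varphi_\omega)_\#P$ by $O(c_0\delta^{s-1})$ on one cube. The Kullback–Leibler divergence between the two laws of the data is therefore at most $Cmn\,c_0^2\delta^{2s+d-2}$.

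The same change moves $\nabla\varphi_\omega$ by $\asymp c_0^2\delta^{2s+d}$ in squared $L^2$ norm, and by $\asymp c_0\delta^{s-\eta}$ in $C^\eta(U)$. Assouad's lemma with $\delta=n^{-1/(2s+d-2)}$ gives the $L^2$ bound. For the Hölder bound, apply Fano's inequality to the vectors $\omega$ with one nonzero entry, with $\delta=(\log n/n)^{1/(2s+d-2)}$ and $c_0$ small. ∎

### A.7 Proof of Theorem 4.3

Let $M(\gamma)=\big(\int\Phi\,d(\mu_{\gamma,k}-\mu_{\gamma,0})\big)_{k=1}^m$, and let $\widehat M$ be its empirical version. The map $\Phi$ is bounded, Lipschitz and $C^1$, so $M$ is $C^1$. The Gaussian kernel separates probability measures. By (1) and the growth condition, $M$ therefore vanishes exactly at $\gamma^\star$. We claim that
$$\|M(\gamma)\|\ge c\,|\gamma-\gamma^\star|\qquad\text{on }\Gamma. \tag{17}$$

If not, compactness gives a sequence $\gamma=\gamma^\star+te+o(t)$, with $t\downarrow0$ and $|e|=1$, such that $\partial_eM(\gamma^\star)=0$. Put $\mu=(\nabla\varphi)_\#P$. Since $\nabla\varphi$ is injective, the formula
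$$v_k(\nabla\varphi(z))=\partial_e\psi_{\gamma^\star}(T_kz)$$
defines bounded measurable fields $v_k$, $\mu$-almost everywhere. By (1), $\mu_{\gamma,k}=(\mathrm{id}+tv_k+o(t))_\#\mu$, with a uniform remainder.

Fix $k$ and put $v=v_k-v_0$. The equation $\partial_eM(\gamma^\star)=0$ says that the convolution of $\operatorname{div}(v\mu)$ with a Gaussian vanishes. Hence $\operatorname{div}(v\mu)=0$, so the constant curve $\mu$ solves the continuity equation with velocity $v$. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) then provides a process with
$$X_t\sim\mu\ \text{ for all }t\in[0,1],\qquad X_t=X_0+\int_0^tv(X_\tau)\,d\tau.$$
For every bounded measurable $f$, we have $f(X_t)\to f(X_0)$ in $L^2$ as $t\to0$. This is clear for continuous $f$. It follows in general by approximation in $L^2(\mu)$, because all the marginals equal $\mu$. Consequently,
$$\big(X_t+tv_0(X_t)\big)-\big(X_0+tv_k(X_0)\big)=o(t)\quad\text{in }L^2.$$
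This coupling shows that $W_2(\mu_{\gamma,0},\mu_{\gamma,k})=o(t)$ for every $k$. Then $\mathscr L(\gamma)=o(t^2)$, which contradicts the growth condition. This proves (17).

The increment of $\widehat M-M$ between $\gamma$ and $\gamma'$ is a sum of independent centered Hilbert-valued terms. Those from sample $k$ have norm at most $C|\gamma-\gamma'|/n_k$. By a second-moment bound and the bounded differences inequality, the norm of the increment is sub-Gaussian with scale $C|\gamma-\gamma'|/\sqrt n$. Also $\mathbb E\|\widehat M(\gamma^\star)\|^2\le C/n$. Dudley's chaining bound on the bounded finite-dimensional set $\Gamma$ gives $\mathbb E\sup_\Gamma\|\widehat M-M\|^2\le C/n$.

Finally, (17) and the definition of $\widehat\gamma$ give
$$c\,|\widehat\gamma-\gamma^\star|\le\|M(\widehat\gamma)\|\le2\sup_\Gamma\|\widehat M-M\|.$$
Squaring and taking expectations proves the theorem. The argument never used $B_0=0$. ∎
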